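# A Last-Iterate O(1/k) Rate for the Projected Conjugate Gradient Method in Sparse Reconstruction, without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projected conjugate gradient method (PCGM) of Yu, Yan and Zhou solves the $l_1$-regularized least squares problem through the equation $F(z)=\min\{z,Hz+c\}=0$. Its convergence theorem, $\liminf\|F(z_k)\|=0$, relies on monotonicity of $F$, which fails for general sensing matrices $A$. We prove that for every $A$ and every starting point, if the initial trial stepsize satisfies $\sigma_1\le 1/(4+8\|A\|^2)$, the unchanged method has last-iterate residual $O(1/k)$ with dimension-free constants, and its iterates converge R-linearly to a solution. The previous general bound for such methods is $O(k^{-1/2})$ for the best iterate, under monotonicity. A safeguarded version has the same rates for all parameters and arbitrary search directions, and does not use $\|A\|$. For PCGM, the order $1/k$ is optimal. The stepsize restriction is also optimal up to an absolute constant as $\sigma_1\to0$, and without it the method can fail for every choice of parameters.

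**Key words:** *sparse reconstruction, compressed sensing, projected conjugate gradient method, nonmonotone equations, last-iterate convergence*

**Mathematics Subject Classification:** *65K05, 90C25, 90C33, 94A12*

## 1 Introduction

In compressed sensing, a sparse signal is to be recovered from noisy measurements $b\approx Ax$, where $A\in R^{m\times n}$. The standard convex model is

$$\min_{x\in R^n} f(x)=\tfrac12\|b-Ax\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$

Iterative shrinkage and its accelerated form FISTA [1] work on (1.1) directly. Figueiredo, Nowak and Wright [4] wrote (1.1) as a quadratic program over the nonnegative orthant. Xiao, Wang and Hu [16] expressed its optimality conditions as a nonsmooth equation $F(z)=0$ and stated that $F$ is monotone. This opened the problem to derivative-free methods based on the hyperplane projection of Solodov and Svaiter [13]. One of them is the PCGM of Yu, Yan and Zhou [17], whose main theorem asserts that $\liminf_k\|F(z_k)\|=0$. The monotonicity statement is still in use; see, for example, [7].

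Rates for hyperplane projection methods have since been obtained. Kimiaei, Shabani and Breuß [10] treat a broad class of conjugate gradient type directions for monotone Lipschitz equations. They prove $\min_{j\le k}\|F(z_j)\|=O(k^{-1/2})$, and linear convergence under a local error bound. For the related extragradient method, the last residual is of order $k^{-1/2}$, and this is tight for monotone equations [5, 6]. These results do not cover (1.1) in general, because $F$ is not monotone when a column of $A$ has norm greater than 2 (Remark 2.2).

This paper analyses PCGM without monotonicity. Put $\ell=1+2\|A\|^2$.

1. If $\sigma_1\le1/(4\ell)$, then for all data the *last* residual of PCGM is $O(1/k)$, and so is the objective gap at an associated point. The whole sequence converges R-linearly (Theorem 2.7). The residual complexity thus improves from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$, and no error bound is assumed.
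2. With an additional acceptance test, the same rates hold for every $\sigma_1$ and any search directions (Theorem 2.8).
3. The order $1/k$ in item 1 cannot be improved (Proposition 3.1). For every choice of parameters there is an instance on which PCGM fails, and for small $\sigma_1$ it can be chosen with $\sigma_1\ell\le301$ (Theorem 3.2). Hence [17, Theorem 2.7] is false as stated, and an extra hypothesis is unavoidable.

Several tools come from earlier work. The matrix $I+H$ is central to projection and contraction methods [8, 15, 3], and we claim no novelty for Lemma 2.1. Our step condition is a relative error criterion in the spirit of [14]. One of our merit functions is the forward–backward envelope [12], and the argument is guided by the gradient projection flow [2]. Linear convergence from polyhedral error bounds goes back to [11]. Rates of the orders obtained here are classical for iterative shrinkage. The difficulty for PCGM is that its iterates may be infeasible, its directions have memory, and its hyperplanes need not separate the iterate from the solutions.

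Section 2 describes the method and proves the convergence results. Section 3 gives the worst-case examples, and Section 4 concludes.

## 2 The Algorithm and Its Global Convergence

Following [4, 16], let $z=(u,v)\in R^{2n}$ and

$$H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\mu\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix},\qquad q(z)=\tfrac12z^THz+c^Tz .$$

With $g(z)=Hz+c$, the equation to be solved is

$$F(z)=\min\{z,g(z)\}=0. \tag{2.1}$$

For $z\ge0$ we have $q(z)+\frac12\|b\|^2\ge f(u-v)$, with equality when $\min\{u,v\}=0$. The solution set $S$ of (2.1) is the set of minimizers of $q$ over $z\ge0$. It is nonempty and compact because $\mu>0$. Let $q^*$ and $f^*$ be the optimal values.

Put $G=I+H$, so that $\|G\|=\ell$. Write $\|z\|_H^2=z^THz$ and $\|z\|_G^2=z^TGz$, and let $\operatorname{dist}_G$ denote distance in the latter norm. Define

$$w(z)=z-F(z)\ge0,\qquad Q(z)=q(w(z))-q^*\ge0 .$$

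If $w(z)=(u',v')$, set $x(z)=u'-v'$. Then $f(x(z))-f^*\le Q(z)$.

The first lemma takes the place of monotonicity.

**Lemma 2.1.** *Let $z,z'\in R^{2n}$, $p\ge0$ and $z^*\in S$. Write $F=F(z)$, $F'=F(z')$ and $w=w(z)$. Then $\|F-F'\|\le\ell\|z-z'\|$, and*

$$(F-F')^TG(z-z')\ge\|F-F'\|^2+\|z-z'\|_H^2, \tag{2.2}$$

$$q(w)-q(p)\le F^T(I-H)(w-p)-\tfrac12\|w-p\|_H^2, \tag{2.3}$$

$$Q(z)+\|F\|^2-\|F\|_H^2\le F^TG(z-z^*). \tag{2.4}$$

*Proof.* Put $s=z-z'$ and $y=F-F'$. Each component of $y$ lies between the corresponding components of $s$ and $Hs$. This gives the Lipschitz bound and $(y-s)^T(y-Hs)\le0$, which is (2.2).

Next, $g(w)=(I-H)F+(g(z)-F)$, where $g(z)-F$ is nonnegative and orthogonal to $w$. Inserting this in $q(w)-q(p)=g(w)^T(w-p)-\frac12\|w-p\|_H^2$ gives (2.3).

Finally, take $p=z^*$ in (2.3) and use $-2F^TH(w-z^*)\le2\|F\|_H^2+\frac12\|w-z^*\|_H^2$. We obtain $Q(z)\le F^TG(z-F-z^*)+2\|F\|_H^2$, which is (2.4). □

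**Remark 2.2.** By (2.2), $y^Ts\ge\|y\|^2-\frac14\|y\|_H^2$, so $F$ is monotone if $\|A\|^2\le2$. Suppose instead that $\|Ae_j\|^2>4$ for a coordinate vector $e_j$. Near $z=(-Me_j,0)$, with $M$ large, components $j$ and $n+j$ of $F$ coincide with those of $g(z)$ and $z$, respectively. For $s=(e_j,2e_j)$ and small $\epsilon>0$,

$$s^T(F(z+\epsilon s)-F(z))=\epsilon(4-\|Ae_j\|^2)<0 .$$

Thus $F$ is not monotone, whatever $b$ and $\mu$ are.

The next lemma is a standard quadratic growth property.

**Lemma 2.3.** *For every $C\ge0$ there is $\kappa\ge1$ such that $\operatorname{dist}_G(p,S)^2\le2\kappa(q(p)-q^*)$ whenever $p\ge0$ and $q(p)-q^*\le C$.*

*Proof.* Fix $z^*\in S$. For $p\ge0$, the gap $\Delta=q(p)-q^*$ equals $g(z^*)^Tp+\frac12\|p-z^*\|_H^2$, and both terms are nonnegative. Hence

$$S=\{p\ge0:\ H^{1/2}(p-z^*)=0,\ g(z^*)^Tp=0\}.$$

By Hoffman's theorem [9], the Euclidean distance from $p\ge0$ to this nonempty polyhedron is at most a constant $\Theta$ times the norm of the residual of its equations. Therefore $\operatorname{dist}_G(p,S)^2\le\Theta^2(2\Delta+\Delta^2)+2\Delta$. Take $\kappa=1+\Theta^2(1+C/2)$. □

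We now recall the method of [17]. Write $F_k=F(z_k)$ and $y_k=F_{k+1}-F_k$, with $y_{-1}=0$. The directions are $d_0=-F_0$ and

$$d_k=-F_k+\beta_kd_{k-1}-\theta_ky_{k-1}, \tag{2.5}$$

where

$$\beta_k=\lambda_{k-1}\left(\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{\|y_{k-1}\|^2F_k^Td_{k-1}}{\|F_{k-1}\|^4}\right),\qquad \theta_k=\frac{\lambda_{k-1}^2(F_k^Ty_{k-1})\|d_{k-1}\|^2}{\|F_{k-1}\|^4}.$$

**Algorithm PCGM**

**Data:** $z_0\in R^{2n}$, $\sigma_1>0$, $\sigma_2>0$ and $\rho\in(0,1)$.

**Convergence test:** Stop if $F_k=0$. Otherwise form $d_k$.

**Line search update:** Let $\lambda_k$ be the first of $\sigma_1,\sigma_1\rho,\sigma_1\rho^2,\dots$ for which $t_k=z_k+\lambda_kd_k$ and $T_k=F(t_k)$ satisfy

$$-T_k^Td_k\ge\sigma_2\lambda_k\|T_k\|\|d_k\|^2. \tag{2.6}$$

**Projection update:** Set

$$z_{k+1}=z_k-\xi_kT_k,\qquad \xi_k=-\lambda_kT_k^Td_k/\|T_k\|^2. \tag{2.7}$$

We assume $F_0\neq0$. If the method stops at a solution, all estimates are understood up to that index.

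Put $E_k=\|y_k\|^2/\xi_k$, $E_{-1}=0$ and $N_k=(E_k+E_{k-1})/9$. We call step $k$ *admissible* if

$$0<\xi_k\le1\qquad\text{and}\qquad\max\{\|T_k-F_{k+1}\|_G^2,\ \|t_k-z_{k+1}\|_G^2\}\le N_k. \tag{2.8}$$

For $z^*\in S$, define

$$\begin{aligned}
U_k&=\|F_k\|_G^2+E_{k-1},\\
P_k&=2Q(z_k)+3\|F_k\|^2+\|F_k\|_H^2+2E_{k-1},\\
V_k&=\|z_k-z^*\|_G^2+2U_k .
\end{aligned}$$

Note that $P_k\ge2Q(z_k)+U_k$. The following lemma is the core of the analysis: the decrease of $V_k$ controls $P_k$, and the decrease of $P_k$ controls $U_k$. It does not depend on how the directions are chosen.

**Lemma 2.4.** *If steps $0,\dots,k$ are admissible, then*

$$U_{k+1}\le U_k,\qquad P_{k+1}\le P_k-\xi_kU_{k+1},\qquad V_{k+1}\le V_k-\tfrac13\xi_kP_{k+1}. \tag{2.9}$$

*Proof.* Drop the index $k$ and write $+$ for $k+1$. Put $s=z_+-z=-\xi T$, $\varepsilon=T-F_+$ and $r=z_+-t$.

*First inequality.* By (2.2), $T^TGy\le-E_k-\xi\|T\|_H^2$. Also

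$$\|F_+\|_G^2-\|F\|_G^2=2T^TGy+\|\varepsilon\|_G^2-\|T-F\|_G^2 .$$

Adding $E_k-E_{k-1}$ and using (2.8), we get

$$U_+-U\le-2\xi\|T\|_H^2-\|T-F\|_G^2-8N. \tag{2.10}$$

*Second inequality.* Let $\varphi=2Q(z)+\|F\|^2-\|F\|_H^2$, so that $P=\varphi+2U$. Apply (2.3) at $z_+$ with $p=w(z)$. Since $w(z_+)-w(z)=s-y$,

$$2Q(z_+)-2Q(z)\le2F_+^T(I-H)(s-y)-\|s-y\|_H^2 .$$

Add the identity

$$F_+^T(I-H)F_+-F^T(I-H)F=2F_+^T(I-H)y-\|y\|^2+\|y\|_H^2 .$$

The result is

$$\begin{aligned}
\varphi_+-\varphi&\le2F_+^Ts-2F^THs-\|s\|_H^2-\|y\|^2\\
&\le-2\xi F_+^TT+2\xi\|T\|_H^2+\|T-F\|_H^2,
\end{aligned}$$

where we used $2(T-F)^THs-\|s\|_H^2\le\|T-F\|_H^2$. Adding twice (2.10) gives

$$P_+-P\le-2\xi F_+^TT-2\xi\|T\|_H^2-16N .$$

Now $-2F_+^TT\le-\|F_+\|^2+\|\varepsilon\|^2$ and $-2\|T\|_H^2\le-\|F_+\|_H^2+2\|\varepsilon\|_H^2$. Since $\xi\le1$ and $E_k\le9N$,

$$P_+-P\le-\xi\|F_+\|_G^2-14N\le-\xi U_+ .$$

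*Third inequality.* By (2.4) at the point $t$,

$$\begin{aligned}
\|z_+-z^*\|_G^2-\|z-z^*\|_G^2&=2s^TG(t-z^*)+2s^TGr-\|s\|_G^2\\
&\le-2\xi\left(Q(t)+\|T\|^2-\|T\|_H^2\right)+N .
\end{aligned}$$

Adding twice (2.10) and using $\xi\le1$ yields

$$V_+-V\le-\xi\left(2Q(t)+2\|T\|_G^2+15N\right). \tag{2.11}$$

Apply (2.3) at $z_+$ with $p=w(t)$. Here $w(z_+)-w(t)=r+\varepsilon$. Since $-G\preceq I-H\preceq G$,

$$2Q(z_+)\le2Q(t)+2\|F_+\|_G\|r+\varepsilon\|_G\le2Q(t)+\|F_+\|_G^2+4N .$$

Using also $\|F_+\|_G^2\le\frac32\|T\|_G^2+3N$, we find

$$P_+\le2Q(t)+4\|F_+\|_G^2+22N\le2Q(t)+6\|T\|_G^2+34N .$$

The right side is at most three times the bracket in (2.11). □

The next lemma describes a short trial step.

**Lemma 2.5.** *Let $F_k\ne0$, $\|d_k+F_k\|\le\|F_k\|/8$ and $0<\lambda_k\le1/(4\ell)$. Then $T_k\neq0$ and $\lambda_k/2\le\xi_k\le2\lambda_k$. Condition (2.6) holds if $\sigma_2\lambda_k\|F_k\|\le1/2$. Moreover,*

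$$\max\{\|T_k-F_{k+1}\|_G^2,\ \|t_k-z_{k+1}\|_G^2\}\le\frac{2\ell}9\left(\|y_k\|^2+\|d_k+F_k\|^2\right). \tag{2.12}$$

*Proof.* We use the notation of the previous proof. We have

$$\|T+d\|\le\|T-F\|+\|F+d\|\le\tfrac14\|d\|+\tfrac17\|d\|\le\tfrac12\|d\| .$$

Hence $\frac12\|d\|\le\|T\|\le\frac32\|d\|$, and the cosine of the angle between $T$ and $-d$ is at least $\sqrt3/2$. This gives the bounds on $\xi$. Condition (2.6) says that this cosine is at least $\sigma_2\lambda\|d\|$, and $\sigma_2\lambda\|d\|\le9/16$ under the stated assumption.

The vector $r$ is the component of $-\lambda d$ orthogonal to $T$, so $\|r\|\le\lambda\|d+T\|$. Since $d+T=(d+F)+y+\varepsilon$ and $\|\varepsilon\|\le\ell\|r\|$,

$$\ell\|r\|\le\tfrac14\left(\|d+F\|+\|y\|+\ell\|r\|\right).$$

Thus both $\|r\|$ and $\|\varepsilon\|$ are at most $(\|d+F\|+\|y\|)/3$. Now use $\|\cdot\|_G^2\le\ell\|\cdot\|^2$. □

The conjugate gradient correction in (2.5) is controlled by the previous change of the residual. This is why $E_{k-1}$ appears in (2.8).

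**Lemma 2.6.** *If $\sigma_1\le1/(4\ell)$, then PCGM is well defined, all its steps are admissible, and*

$$\|d_k+F_k\|\le\min\{\|F_k\|/8,\ \|y_{k-1}\|\}. \tag{2.13}$$

*Proof.* Inequality (2.13) is trivial for $k=0$. Suppose it holds up to $k$. By Lemma 2.5 the line search terminates, and $\xi_j\le1/(2\ell)$ for $j\le k$. Then (2.12) and (2.13) give (2.8).

Put $D=\|d_k\|/\|F_k\|\le9/8$ and $Y=\|y_k\|/\|F_k\|$. Since $\|z_{k+1}-z_k\|\le\lambda_k\|d_k\|$, we have $Y\le9/32$. By (2.5) and $\lambda_k\le1/4$,

$$\|d_{k+1}+F_{k+1}\|\le\lambda_kYD\left(1+(1+\lambda_k)YD\right)\|F_{k+1}\|\le\tfrac25Y\|F_{k+1}\| .$$

Finally, $\frac25Y\le\frac18$ and $Y\|F_{k+1}\|\le(1+Y)\|y_k\|\le\frac{41}{32}\|y_k\|$. So (2.13) holds for $k+1$. □

We can now prove the main theorem. Let $\kappa$ be the constant of Lemma 2.3 for $C=Q(z_0)+2\|F_0\|_G^2$, and let

$$R^2=\operatorname{dist}_G(z_0,S)^2+2\|F_0\|_G^2 .$$

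**Theorem 2.7.** *Let $A$, $b$, $\mu>0$, $z_0$, $\sigma_2>0$ and $\rho\in(0,1)$ be arbitrary, and let $0<\sigma_1\le1/(4+8\|A\|^2)$. Put*

$$\tau=\min\left\{\frac{\sigma_1}2,\ \frac{\rho}{4\sigma_2\|F_0\|_G}\right\}.$$

*Then the iterates of PCGM satisfy, for every $k\ge1$,*

$$\|F_k\|\le\|F_k\|_G\le\frac{3R}{\tau k},\qquad f(x(z_k))-f^*\le\frac{3R^2}{2\tau k}. \tag{2.14}$$

*Moreover, $z_k$ converges to some $\bar z\in S$, and*

$$\max\{\|z_k-\bar z\|_G,\ \|F_k\|_G\}\le2R\left(1+\frac{\tau}{12\kappa}\right)^{-k/2}. \tag{2.15}$$

*Proof.* By Lemmas 2.4 and 2.6, $\|F_k\|^2\le U_k\le U_0=\|F_0\|_G^2$. By Lemma 2.5, every trial stepsize not exceeding $1/(2\sigma_2\|F_0\|_G)$ satisfies (2.6). Hence $\lambda_k\ge2\tau$ and $\xi_k\ge\tau$. The rest of the proof uses only admissibility and this lower bound.

Choose $z^*$ with $V_0=R^2$ and set

$$\Lambda_k=3V_k+k\tau P_k+\tfrac12k(k-1)\tau^2U_k .$$

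By (2.9),

$$\Lambda_{k+1}=(3V_{k+1}+\tau P_{k+1})+k\tau(P_{k+1}+\tau U_{k+1})+\tfrac12k(k-1)\tau^2U_{k+1}\le\Lambda_k .$$

Since $P_k\ge2Q(z_k)+U_k$ and $\tau\le1$, it follows that

$$2k\tau Q(z_k)+\tfrac12k(k+1)\tau^2U_k\le\Lambda_k\le3R^2 .$$

This proves (2.14).

Now let $v_k=\operatorname{dist}_G(z_k,S)^2+2U_k$, the minimum of $V_k$ over $z^*\in S$. Since $Q(z_k)\le P_0/2\le C$, Lemma 2.3 gives

$$v_k\le2\operatorname{dist}_G(w(z_k),S)^2+4U_k\le4\kappa Q(z_k)+4U_k\le4\kappa P_k .$$

By (2.9), $v_{k+1}\le v_k-\tau v_{k+1}/(12\kappa)$. Therefore $v_k\le R^2(1+\tau/(12\kappa))^{-k}$.

If $z^*$ attains $v_k$, then (2.9) shows that $\|z_j-z^*\|_G^2\le v_k$ for all $j\ge k$. Thus $\|z_j-z_k\|_G\le2\sqrt{v_k}$, and the sequence converges to a point of $S$. Together with $\|F_k\|_G^2\le v_k$, this proves (2.15). □

Condition (2.8) can be tested with a fixed number of products with $A$ and $A^T$. This allows the restriction on $\sigma_1$ to be removed.

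**Safeguarded PCGM.** At iteration $k$, let $\tilde d_k$ be any vector, for instance the one given by (2.5). For $\lambda_k=\sigma_1,\sigma_1\rho,\dots$, try first $d_k=\tilde d_k$ and then $d_k=-F_k$. Accept the first pair for which $T_k\ne0$, $\xi_k\ge\lambda_k/2$, and (2.6) and (2.8) hold, where $z_{k+1}$ is given by (2.7).

**Theorem 2.8.** *For all data, all $\sigma_1,\sigma_2>0$, all $\rho\in(0,1)$ and any vectors $\tilde d_k$, the safeguarded method is well defined. It satisfies the conclusions of Theorem 2.7 with*

$$\tau=\min\left\{\frac{\sigma_1}2,\ \frac\rho{8\ell},\ \frac\rho{4\sigma_2\|F_0\|_G}\right\}.$$

*Each iteration tries at most $1+\log(\sigma_1/(2\tau))/\log(1/\rho)$ stepsizes.*

*Proof.* Accepted steps are admissible, so $\|F_k\|\le\|F_0\|_G$ by Lemma 2.4. Let $d_k=-F_k$ and $\lambda_k\le\min\{1/(4\ell),1/(2\sigma_2\|F_0\|_G)\}$. By Lemma 2.5, condition (2.6) holds and $\lambda_k/2\le\xi_k\le1/(2\ell)$. The right side of (2.12) is then at most $E_k/9$, so this pair passes all the tests. Consequently the accepted pair has $\lambda_k\ge2\tau$ and $\xi_k\ge\tau$, and the proof of Theorem 2.7 applies. □

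## 3 Worst-Case Examples

Firstly, we show that the dimension-free bounds (2.14) have the right order.

**Proposition 3.1.** *Fix $\sigma_1\in(0,1/4)$, $\sigma_2>0$ and $\rho\in(0,1)$. For every sufficiently large $K$ there is an instance satisfying the hypotheses of Theorem 2.7, with $R\le2$ and $\tau=\sigma_1/2$, on which*

$$\|F_K\|\ge\frac1{16\tau K},\qquad f(x(z_K))-f^*\ge\frac1{128\tau K}.$$

*Proof.* Take $m=n=1$, $h=1/(4\sigma_1K)$, $A=\sqrt h$, $b=(1+h)/\sqrt h$, $\mu=1$ and $z_0=(2,0)$. For large $K$, the conditions on $\sigma_1$, $R$ and $\tau$ hold, and $F(u,0)=(h(u-1),0)$ for $u\in[1,2]$.

By (2.13) and induction, $z_{k+1}=t_k=(u_{k+1},0)$ with

$$\left(1-\tfrac98\sigma_1h\right)(u_k-1)\le u_{k+1}-1\le u_k-1 .$$

Hence $u_K-1\ge1/2$. It remains to note that $\|F_K\|=h(u_K-1)$ and $f(x(z_K))-f^*=\frac h2(1-h)^2(u_K-1)^2$. □

Secondly, we show that the unchanged method needs a restriction on $\sigma_1$.

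**Theorem 3.2.** *For all $\sigma_1,\sigma_2>0$ and $\rho\in(0,1)$, there are $A\in R^{3\times3}$, $b\in R^3$, $\mu>0$ and a nonempty open set of starting points in $R^6$ from which PCGM generates an infinite sequence with $\inf_k\|F_k\|>0$. If $\sigma_1$ is below an absolute positive constant, $A$ can be chosen with $\sigma_1\|A\|^2\le150$.*

*Proof.* Multiplying $b$, $\mu$ and $z_0$ by $\epsilon>0$ and dividing $\sigma_2$ by $\epsilon$ multiplies all iterates by $\epsilon$. We may therefore assume $\sigma_2=1/100$. Let $\lambda$ be a sufficiently small member of $\{\sigma_1\rho^i:i\ge0\}$. All limits are taken as $\lambda\to0$, and superscripts in parentheses denote components.

*Step 1: the data.* Let $\delta=1+2\lambda+O(\lambda^2)$ be the root near 1 of

$$\delta=1-2\lambda\delta+4\lambda(1+\lambda)\delta^2. \tag{3.1}$$

Put $\eta=1/\delta-\lambda$ and $\omega=(1-\eta)/\lambda$. These extend smoothly to $\lambda=0$, where $\eta=1$ and $\omega=3$. Set $\nu_2=17/6$, $\nu_3=35\sqrt2/6$ and

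$$A=\frac1{\sqrt\lambda}\begin{bmatrix}\sqrt\eta&\nu_2/\sqrt\eta&\nu_3/\sqrt\eta\\0&1&0\\0&0&8\end{bmatrix}.$$

The Frobenius norm shows that $\lambda\|A\|^2\le150$ for small $\lambda$. Let

$$\mu=\lambda^{-2},\qquad \psi_0=\frac{25\omega+13}2,\qquad \gamma=\frac{160\sqrt2(1-\lambda)}\lambda-10\sqrt2-\frac{\nu_3\psi_0}\eta .$$

As $A$ is nonsingular, we can choose $b$ with $A^T(Ax^*-b)=(-\mu,0,\gamma-\mu)$, where $x^*=(\lambda^{-3},0,0)$. Then $z^*=(x^*,0)$ is a solution, and $g(z^*)=(0,\mu,\gamma,2\mu,\mu,2\mu-\gamma)$.

We describe a point $z$ by the coordinates

$$a=(z^{(2)},\dots,z^{(6)}),\qquad p=\lambda g^{(1)}(z)=\eta(z^{(1)}-\lambda^{-3})+\nu^Ta,$$

where $\nu=(\nu_2,\nu_3,-\eta,-\nu_2,-\nu_3)$. If $(a,p)$ lies in a fixed bounded set and $\lambda$ is small, then $F(z)=(p/\lambda,a)$, except that the third component of $F(z)$ is $\min\{z^{(3)},g^{(3)}(z)\}$. Here

$$\lambda g^{(3)}(z)=\lambda\gamma+\nu_3p/\eta+64(z^{(3)}-z^{(6)}). \tag{3.2}$$

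*Step 2: an affine model.* Consider one iteration with stepsize $\lambda$ for the affine map $z\mapsto(p/\lambda,a)$. Write the direction as $d=-(p/\lambda+\zeta,\ a+\chi)$, with $\zeta\in R$ and $\chi\in R^5$. Then $T=(\psi,T')$, where

$$\psi=\omega p-\eta\zeta-\nu^T(a+\chi),\qquad T'=a-\lambda(a+\chi).$$

The projection update becomes

$$\xi=\frac{\psi(p+\lambda\zeta)+\lambda(a+\chi)^TT'}{\psi^2+\|T'\|^2},\qquad a_+=a-\xi T',\qquad p_+=p-\xi(\eta\psi+\nu^TT'). \tag{3.3}$$

By (2.5), $(\zeta_+,\chi_+)=-(\beta/\lambda)\,\lambda d+\lambda(\theta/\lambda^2)\,\lambda y$. The quotients $\beta/\lambda$ and $\theta/\lambda^2$ are unchanged when $F$, $F_+$ and $d$ are all multiplied by $\lambda$.

Hence the iteration is an odd map $M_\lambda$ of the state $X=(a,p,\zeta,\chi)$. It is smooth in $(\lambda,X)$ wherever $p\ne0$ and $T\ne0$, including at $\lambda=0$. There

$$\zeta_+=p_+^2(p_+-p)/p^2,\qquad\chi_+=0. \tag{3.4}$$

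Let $X^*$ be the state with $a=(6,0,0,0,0)$, $p=25$, $\zeta=50$ and $\chi=0$. At $\lambda=0$ it gives $\psi=8$, $\xi=2$ and $M_0(X^*)=-X^*$.

*Step 3: stable cycles of the model.* Write the affine map as $Je$, where $e=z-z^*$. With $h=\eta/\lambda$, we have $(J-hI)(J-I)=0$ and $\lambda\delta(1+h)=1$.

If $d=-\delta Je$, it follows that $T=J(I-\lambda\delta J)e=\lambda\delta he$. In that case $e_+=-e$ exactly when $\lambda\delta e^TJe=2\|e\|^2$, that is, when

$$\delta\left(pe^{(1)}+\lambda\|a\|^2\right)=2\left((e^{(1)})^2+\|a\|^2\right),\qquad e^{(1)}=(p-\nu^Ta)/\eta .$$

This equation holds at $\lambda=0$, $X=X^*$, and the $p$-derivative of the difference of its sides equals 1 there. It therefore defines a smooth function $p=p^*(\lambda,a)$ nearby.

When $e_+=-e$, formulas (2.5) and (3.1) give $d_+=-d$. Thus $-M_\lambda$ fixes every point of the smooth graph

$$(p,\zeta,\chi)=\left(p^*,\ (\delta-1)p^*/\lambda,\ (\delta-1)a\right).$$

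Let $Z$ be the deviation of $(p,\zeta,\chi)$ from this graph, and write $-M_\lambda$ as $(a,Z)\mapsto(\tilde a,\tilde Z)$. Since all points $(a,0)$ are fixed,

$$\tilde a-a=O(\|Z\|),\qquad\tilde Z=LZ+o(\|Z\|)\qquad\text{as }(\lambda,X)\to(0,X^*),$$

where $L=\partial\tilde Z/\partial Z$ at $(0,X^*)$.

By (3.4), the rows of $L$ belonging to $\chi$ vanish. To find its $(p,\zeta)$ block, take differentials in (3.3) and (3.4), with $\lambda=0$ and with $a$ and $\chi$ fixed:

$$d\psi=3\,dp-d\zeta,\qquad d\xi=\frac{8\,dp-7\,d\psi}{100},$$

$$d\tilde p=25\,d\xi+2\,d\psi-dp,\qquad d\tilde\zeta=5\,d\tilde p-3\,dp .$$

Since $\tilde a=(\xi-1)a$ and $p^*$ is homogeneous in $a$, the values of $p$ and $\zeta$ on the graph change by $25\,d\xi$ and $50\,d\xi$. Subtracting these changes gives the block

$$\begin{bmatrix}5&-2\\49/4&-19/4\end{bmatrix}.$$

It has trace $1/4$ and determinant $3/4$, so $L$ has spectral radius $\sqrt3/2$.

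In a suitable norm, therefore, $\|\tilde Z\|\le0.9\|Z\|$ near $(0,X^*)$, and the total movement of $a$ is bounded by a geometric series. Consequently, every neighborhood $\mathcal U$ of $X^*$ contains an open neighborhood $\mathcal U'$ with the following property. For all small $\lambda$, the orbits of $M_\lambda$ that start in $\mathcal U'$ alternate between $\mathcal U$ and $-\mathcal U$.

*Step 4: PCGM follows the model.* Take $\mathcal U$ small and $X\in\pm\mathcal U$. We have $\lambda\gamma\to160\sqrt2>25\nu_3$. By (3.2), $F$ therefore agrees with the affine map at $z$, $t$ and $z_+$. The stepsize $\lambda$ satisfies (2.6), because the cosine of the angle between $T$ and $-d$ is near $4/5$, while $\sigma_2\lambda\|d\|$ is near $1/4$.

Now consider a larger trial stepsize $j\lambda$, with $1/\rho\le j\le\sigma_1/\lambda$, and put $t'=z+j\lambda d$. Then $t'-z^*=O(j)$ and $F(t')=O(j/\lambda)$. As the first component of $z^*$ is $\lambda^{-3}$, the first component of $F(t')$ is $g^{(1)}(t')=(1-j)p/\lambda+j\psi$. Hence

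$$-\lambda F(t')^Td=-(j-1)p^2/\lambda+O(j). \tag{3.5}$$

Since $j-1\ge(1-\rho)j$, this is negative for small $\lambda$. All larger stepsizes are therefore rejected.

*Step 5: the first iteration.* Let $z_0$ have $a=(8,-5/\sqrt2,0,0,0)$ and $p=25/2$. By (3.2), $\lambda g^{(3)}(z_0)\to25\nu_3/2>0$. So $F_0=(p/\lambda,a)$, and $\zeta=0$, $\chi=0$.

At $t_0=z_0-\lambda F_0$ we have $g^{(1)}(t_0)=\psi_0$. The choice of $\gamma$ gives $g^{(3)}(t_0)=-10\sqrt2<t_0^{(3)}$. Thus

$$T_0\to(44,\ 8,\ -10\sqrt2,\ 0,0,0).$$

The cosine in (2.6) tends to $44/\sqrt{2200}$, while $\sigma_2\lambda\|d_0\|\to1/8$. So $\lambda$ satisfies (2.6), and larger stepsizes are rejected by (3.5).

Formula (3.3), with this $T_0$, gives $\xi_0\to550/2200=1/4$ and

$$a_+\to(6,0,0,0,0),\qquad p_+\to\tfrac{25}2-\tfrac14\left(44+\tfrac{68}3-\tfrac{350}3\right)=25 .$$

By (3.2), $F$ agrees with the affine map at $z_1$. Then (3.4) gives $\zeta_+\to50$ and $\chi_+\to0$. Hence the state after one iteration lies in $\mathcal U'$ when $\lambda$ is small.

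Fix such a $\lambda$. All line search inequalities in this first iteration are strict, so the same conclusion holds for all starting points near $z_0$. By Steps 3 and 4, $|p|$ stays near 25 forever, and $\|F_k\|\ge|p|/\lambda$ stays away from zero.

Finally, the required smallness of $\lambda$ depends on $\sigma_1$ and $\rho$ only through the rejection of larger stepsizes. If $\sigma_1$ is below an absolute constant, we may take $\lambda=\sigma_1$, and there are no larger stepsizes. Then $\sigma_1\|A\|^2\le150$. □

## 4 Concluding Remark

For every sensing matrix, PCGM with $\sigma_1\le1/(4\ell)$ has an $O(1/k)$ last-iterate residual and converges R-linearly. The safeguarded method has the same properties for all parameters. The order $1/k$ is optimal for PCGM, although accelerated methods such as FISTA have a better worst-case objective rate.

For small $\sigma_1$, the threshold of $\sigma_1\ell$ up to which convergence is guaranteed lies between $1/4$ and $301$. We have not determined its exact value. We also claim no rate for the unchanged method with $\sigma_1>1/(4\ell)$, even when $F$ is monotone. A numerical study of the safeguard is left for future work.
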